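# Deterministic Policy Gradient with Fixed Exploration Noise: The Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic policy gradient (DPG) methods commonly explore by adding Gaussian noise of a fixed size $\sigma$ to every action. Xiong et al. [2022] bound the resulting sample complexity by $\mathcal O(\epsilon^{-2})$, up to a system error that depends on the critic. We determine the cost of removing that error. We keep their noisy sampling and their smoothness assumptions, with transitions that are $L_P$-Lipschitz in the action in total variation. The state space is arbitrary, and no problem-specific critic is supplied. For fixed dimensions and constants, the minimax number of samples needed to reach $\|\nabla J\|^2\le\epsilon$ is $\epsilon^{-p+o(1)}$. The exponent $p$ has a variational formula involving only the action dimension $m$, the discount factor $\gamma$ and the product $\sigma L_P$. It always exceeds $m+2$. For $\gamma\ge 2/3$, we evaluate $p$ at every noise level up to a factor depending on $m$, and asymptotically exactly for small and large noise. In particular, if $\sigma L_P=(1-\gamma)^b$ and $\gamma\to1$, then $p$ tends to $m+2$ if and only if $b\ge1+1/m$.

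## 1 INTRODUCTION

Policy gradient methods are a standard approach to reinforcement learning (RL) with continuous actions. Among them, deterministic policy gradient (DPG) [Silver et al., 2014] and its descendants [Lillicrap et al., 2016, Fujimoto et al., 2018] train a policy that selects one action in each state. Such a policy does not explore, so the data are collected by a noisy copy of it.

Xiong et al. [2022] gave a finite-sample analysis of this scheme. Their bound reaches squared gradient norm $\epsilon+\mathcal O(\kappa^2)$ after $\mathcal O(\epsilon^{-2})$ samples. The system error $\kappa$ is the distance between the critic's fixed point and the critic that would give the true gradient. The rate is the same with and without noise, and it matches rates known for stochastic policies. This suggests that neither determinism nor exploration noise has a statistical cost.

Any such cost, however, is absorbed into $\kappa$, and three features make it hard to measure. (a) The target policy has no density with respect to the policy that collects the data. (b) The noise enters at **every** step, so its effect compounds over the horizon. (c) The assumptions give regularity **only in the action**, so nothing can be inferred from nearby states.

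This paper determines how many noisy samples are needed to find a stationary deterministic policy with no system error.

### 1.1 MAIN CONTRIBUTION

We work under Assumptions 1–3 of Xiong et al. [2022], with the Lipschitz condition on transitions read in total variation. The learner chooses policies adaptively, but their actions are executed with noise of a fixed size $\sigma$. It receives no critic features tailored to the unknown problem.

We show that the minimax sample complexity is $\epsilon^{-p+o(1)}$ when dimensions and constants are fixed, and we identify $p$ (Theorem 1). We then evaluate $p$ in terms of the noise level and the discount factor (Theorem 2).

In this setting the results have three consequences. (a) No algorithm removes the system error at the rate $\epsilon^{-2}$, because $p>m+2\ge3$ at every positive noise level. (b) The horizon enters the exponent: for fixed noise, $p$ grows like $1/(1-\gamma)$. (c) Noise with $\sigma L_P=1-\gamma$ alters only $\mathcal O(1)$ transitions per effective horizon, yet $p$ still diverges as $\gamma\to1$. On the power scale, the threshold for the smallest exponent is $\sigma L_P=(1-\gamma)^{1+1/m}$.

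Technically, we reduce both bounds to one extremal problem, which asks how small the expected reward can be under random noise relative to its value at zero noise. Near-extremal functions give hard instances, and convex duality gives matching trajectory weights.

### 1.2 RELATED WORK

**Convergence of DPG:** The bounds of Xiong et al. [2022], and those of Saxena et al. [2023] for average reward, contain a critic error. Kumar et al. [2020] avoid a critic by using rollouts of the deterministic policy. Montenegro et al. [2024] control the bias by choosing the noise level according to the target accuracy. Here the noise level stays fixed while the error tends to zero.

**Off-policy estimation:** The closest estimation results are those of Kallus and Uehara [2020], for scalar actions, horizon $H$ and smoother transitions. Their cumulative kernel weights estimate a deterministic policy gradient with mean squared error $n^{-4/(H+6)}$. They obtain $n^{-4/7}$ if density ratios and Q-functions can be estimated at prescribed rates. The first rate degenerates as $H$ grows, and our assumptions do not supply the estimates needed for the second. Hu and Wager [2023] find the minimax exponent for evaluation in mixing, partially observed processes. They assume bounded importance ratios, which fails for a deterministic target with continuous actions.

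**Tools:** The duality between linear estimators and two-point lower bounds is due to Donoho and Liu [1991]; see also Polyanskiy and Wu [2019]. Our multiscale expansion follows the sparse-grid idea of Smolyak [1963]. One of our examples uses moment matching, as in Lepski et al. [1999]. Hiding latent states in a large observed space is a familiar device in RL lower bounds [Krishnamurthy et al., 2016, Sekhari et al., 2021].

## 2 PRELIMINARY

### 2.1 PROBLEM SETUP

A Markov decision process (MDP) has a standard Borel state space $\mathcal S$, action space $\mathbb R^m$, transition kernel $P$, reward $r(s,a)\in[0,1]$, initial law $p_0$ and discount factor $\gamma\in(0,1)$. We write
$$g=\log(1/\gamma).$$
A deterministic policy $\mu_\theta$, with $\theta\in\mathbb R^d$, has discounted return $J(\theta)$ and value functions $V^\theta,Q^\theta$. Its discounted visitation measure $\nu_\theta$ has mass $1/(1-\gamma)$. We use $\|\cdot\|_1$ for the total variation norm of a signed measure.

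### 2.2 SAMPLING WITH FIXED NOISE

Fix $\sigma>0$. The noisy policy $\pi_\theta$ plays $a=\mu_\theta(s)+\sigma\xi$, with fresh $\xi\sim\mathcal N(0,I_m)$ at each step.

The learner knows $\mathcal S$, the policy class and all constants, but not $P$ or $r$. For each **sample** it chooses $\theta$ and requests one of the following.

1. A transition $(s,a,r(s,a),s')$ of $\pi_\theta$. At the learner's option, $s$ is the endpoint of the previous transition, a draw from $p_0$, or a draw from the stationary law of $\pi_\theta$ when there is a unique one.
2. A state drawn from $(1-\gamma)\nu_\theta$. No action is executed there, and no reward is observed.

These requests cover the critic's and the actor's samples in the algorithm NoiDPG-TD of Xiong et al. [2022]. Our upper bound uses only trajectories started from $p_0$.

### 2.3 RESPONSES TO NOISE

Fix $L>0$. Consider Markov kernels $K_1,\dots,K_H$ between standard Borel spaces, controlled by $\xi\in\mathbb R^m$, such that
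$$\|K_t(\cdot|x,\xi)-K_t(\cdot|x,\xi')\|_1\le L\|\xi-\xi'\|.$$
Draw $x_0$ from any law, then $x_t\sim K_t(\cdot|x_{t-1},\xi_t)$, and let $R$ be measurable with values in $[-1,1]$. We call
$$f(\xi_1,\dots,\xi_H)=\mathbb E\,R(x_H)$$
a **response** of length $H$, and denote the set of all of them by $\mathcal F_H$.

Responses are continuous. The set $\mathcal F_H$ is symmetric, and it is convex because the initial state can select one of several chains. Running chains one after another shows that products of responses in separate variables are responses.

Let $\|f\|_2$ be the $L^2$ norm under independent standard Gaussian inputs. Define
$$q(m,L,\gamma)=\sup\left\{\frac{\log(1/\|f\|_2^2)}{\log\big(1/(\gamma^H|f(0)|)\big)}\;:\;H\ge1,\ f\in\mathcal F_H,\ f(0)\neq0\right\}.\tag{1}$$
Here $\gamma^H f(0)$ is the contribution of a reward to the deterministic return, while $\|f\|_2^2$ measures how visible that reward is in noisy data. Theorem 2, whose proof does not use Theorem 1, shows that $m+2<q<\infty$.

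## 3 MINIMAX SAMPLE COMPLEXITY

In this section we describe an algorithm and show that its exponent is optimal. Throughout, $L=\sigma L_P$, with $L_P$ as in Assumption 2 below, and $q=q(m,L,\gamma)$.

### 3.1 ALGORITHM

Fix a small $\delta>0$ and put $H=\lceil\log(1/\delta)/g\rceil$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

Lemma 1 in Appendix A provides weights $W_t$, independent of the MDP, such that $\mathbb E[W_tf]$ is within $\delta$ of $\gamma^tf(0)$ for every $f\in\mathcal F_t$. Set $W_0=1$. Let $\varphi_\delta$ be the density of $\mathcal N(0,\delta^2I_m)$, and put
$$\chi(\xi)=\frac{\xi\,\varphi_\delta(\xi)}{\sigma\delta^2\varphi_1(\xi)}.$$
From one trajectory of $\pi_\theta$, with $\xi_t=(a_t-\mu_\theta(s_t))/\sigma$, form
$$\widehat J_\theta=\frac1\gamma\sum_{t<H}W_{t+1}(\xi_0,\dots,\xi_t)\,r_t,\qquad
\widehat G_\theta=\sum_{0\le i\le t<H}\nabla_\theta\mu_\theta(s_i)\,\chi(\xi_i)\,W_t\big((\xi_j)_{j\le t,\,j\ne i}\big)\,r_t.\tag{2}$$
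Lemma 3 uses these statistics to estimate values and gradients at all nearby parameters from the same data, with an error $\eta=\Theta(H^2\delta)$. Algorithm 1 moves using values, which are cheaper, and estimates gradients only at the end.

**Algorithm 1** Weighted local search

1. Set $\theta=0$.
2. Let $\mathcal U$ be a $\delta$-net, of size $\mathcal O(\delta^{-d})$ and containing $\theta$, of the ball of radius $H^{-2}$ about $\theta$.
3. Estimate $J$ on $\mathcal U$ from $\widetilde{\mathcal O}(\delta^{-q})$ trajectories of $\pi_\theta$.
4. If some estimate exceeds the estimate at $\theta$ by at least $3\eta$, move to that point and return to line 2. Abort after more than $1/((1-\gamma)\eta)$ moves.
5. Estimate $\nabla J$ on $\mathcal U$ from $\widetilde{\mathcal O}(\delta^{-(m+2+q)})$ trajectories of $\pi_\theta$. Output the point with the smallest estimated gradient norm.

The weights come from a minimax argument, and we make no claim of computational efficiency.

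### 3.2 TECHNICAL ASSUMPTIONS

**Assumption 1.** *For every $s$, the maps $\theta\mapsto\mu_\theta(s)$ and $\theta\mapsto\nabla_\theta\mu_\theta(s)$ are Lipschitz with constants $L_\mu$ and $L_\psi$. For every $\theta$, $\int\nabla_\theta\mu_\theta\nabla_\theta\mu_\theta^T\,d\nu_\theta\succeq\lambda_\Psi I$.*

**Assumption 2.** *For every $s$, the reward $r(s,\cdot)$ is $L_r$-Lipschitz, and $\|P(\cdot|s,a)-P(\cdot|s,a')\|_1\le L_P\|a-a'\|$ for all $a,a'$.*

Xiong et al. [2022] state the transition condition pointwise in the next state. We use the integrated form, which is the form applied in the proofs of their Lemmas 3 and 5.

**Assumption 3.** *For every $s$ and $\theta$, the gradient $\nabla_aQ^\theta(s,\cdot)$ exists and is $L_Q$-Lipschitz.*

Their fourth assumption concerns critic features. Our hard instances are ergodic and satisfy it with the constant feature.

**Proposition 1.** *([Silver et al., 2014]; [Xiong et al., 2022, Lemmas 1 and 5]) Under Assumptions 1–3,*
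$$\nabla J(\theta)=\int\nabla_\theta\mu_\theta(s)\,\nabla_aQ^\theta(s,\mu_\theta(s))\,\nu_\theta(ds).$$
*This gradient is bounded and Lipschitz, with constants depending only on $\gamma$ and the constants in the assumptions.*

### 3.3 COMPLEXITY RESULT

Fix $m,d,\gamma,\sigma$ and positive constants in Assumptions 1–3, with $\lambda_\Psi\le1\le L_\mu$. Consider all MDPs and policy classes with at most $d$ parameters that satisfy the assumptions. Let $N(\epsilon)$ be the smallest sample budget with which some learner, on every such problem, outputs $\hat\theta$ satisfying $\|\nabla J(\hat\theta)\|^2\le\epsilon$ with probability at least $3/4$.

**Theorem 1.** *In the sampling model of Section 2.2, let*
$$p=\frac{m+2+q(m,\sigma L_P,\gamma)}2.$$
*As $\epsilon\to0$, we have $N(\epsilon)=\widetilde{\mathcal O}(\epsilon^{-p})$, and $N(\epsilon)=\Omega(\epsilon^{-p'})$ for every $p'<p$. Hence $N(\epsilon)=\epsilon^{-p+o(1)}$. The lower bound holds already for $d=1$.*

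The theorem is consistent with a bound of the form $\epsilon+\mathcal O(\kappa^2)$, and it limits how small the second term can be made. With $n$ samples, every learner leaves a worst-case squared gradient norm of at least $n^{-1/p-o(1)}$ with constant probability, whatever critic it builds from the data.

**Remark 1.** The lower bound also applies to off-policy DPG with behavior policy $\mathcal N(0,\sigma^2I_m)$. On the hard instances this policy is $\pi_0$, and the off-policy gradient of Silver et al. [2014] equals $\nabla J$.

### 3.4 PROOF SKETCH OF THEOREM 1

The full proof is in Appendix A. It has three steps.

**Step I: Obtaining weights by duality.** Definition (1) gives $\gamma^H|f(0)|\le\|f\|_2^{2/q}$. Its dual form provides weights with bias $\delta$ and second moment $\delta^{2-q}$.

**Step II: Passing from weights to stationarity.** Conditional expected rewards are constant multiples of responses, so values can be estimated with about $\delta^{-q}$ samples. Differentiating in one action costs a further factor $\delta^{-(m+2)}$. The search makes $\mathcal O(1/\delta)$ moves, so the final gradient estimate dominates the cost.

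**Step III: Building a matching instance.** We place many copies of a near-extremal response behind a single decision, and hide their states with random keys. A bump of width of order $\sqrt\epsilon$ at that decision shifts every stationary point left or right. The direction can be detected only through the product of the responses.

## 4 EFFECT OF NOISE AND HORIZON

We now evaluate $q$, and hence $p$. The implicit constants in the next theorem depend only on $m$. The proof is in Appendix B.

**Theorem 2.** *For all $L>0$ and $\gamma\in(0,1)$, we have $m+2<q<\infty$. If $\gamma\ge2/3$, the following also hold.*

*(a) As $L/g\to0$, uniformly in $\gamma$,*
$$q=(1+o(1))\left(1+\max\left\{m+1,\ \frac{\log(1/L)}{\log(g/L)}\right\}\right).$$

*(b) For $L\le1$,*
$$q=\Theta\left(\frac{\log(2/L)}{\log(1+g/L)}\right).$$

*(c) For $L\ge1$, we have $q=(m\log L+\mathcal O(1))/g$ and $q=\Theta(\log(2L)/g)$.*

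Since $g\sim1-\gamma$ as $\gamma\to1$, substitution gives the following regimes.

**Corollary 1.** *Fix $m$ and $b\ge0$, let $\sigma L_P=(1-\gamma)^b$, and let $\gamma\to1$. The exponent in Theorem 1 behaves as follows.*

| Noise level | Exponent $p$ |
|---|---|
| $b\ge1+1/m$ | tends to $m+2$ |
| $1<b<1+1/m$ | tends to $\frac12\left(m+3+\frac b{b-1}\right)$ |
| $0<b\le1$ | $\Theta\left((1-\gamma)^{b-1}\log\frac1{1-\gamma}\right)$ |
| $b=0$ | $\Theta\left(\frac1{1-\gamma}\right)$ |

Part (c) also shows that $p\to\infty$ as $L_P\to\infty$. Thus smoothness of the Q-function gives no polynomial guarantee in this model if the transition condition in Assumption 2 is dropped.

## 5 CONCLUSION

Under fixed Gaussian exploration and regularity only in the action, we identified the minimax exponent for finding a stationary deterministic policy without a supplied critic. It exceeds $m+2$ at every noise level, and it depends on the noise only through $\sigma L_P$. A closed form at intermediate noise levels remains open, as does an efficient construction of the optimal weights. Learners that can reduce the noise, or observe rewards along noiseless rollouts, fall outside our lower bound.

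# Supplementary Materials

## A PROOF OF THEOREM 1

In this appendix, constants may depend on the quantities fixed in Section 3.3, but not on $\delta$ or $\epsilon$. Both $\delta$ and $\epsilon$ are sufficiently small.

### A.1 SUPPORTING LEMMAS

The first lemma constructs the weights.

**Lemma 1.** *For every $t\ge1$ there is $W_t$ with $\|W_t\|_2\le\delta^{1-q/2}$ such that $|\gamma^tf(0)-\mathbb E[W_tf]|\le\delta$ for all $f\in\mathcal F_t$.*

*Proof.* By (1), and by considering whether $\|f\|_2\le\delta^{q/2}$,
$$\gamma^t|f(0)|\le\|f\|_2^{2/q}\le\delta+\delta^{1-q/2}\|f\|_2.$$
Therefore
$$\sup_{f\in\mathcal F_t}\ \min_{\|W\|_2\le\delta^{1-q/2}}\big\{\gamma^tf(0)-\mathbb E[Wf]\big\}\le\delta.$$
The minimax theorem of Fan [1953] allows the order to be exchanged when the payoff is convex and lower semicontinuous on a compact convex set, and concave on the other convex set. Here the ball is weakly compact, and the payoff is affine in each argument and weakly continuous in $W$. Hence one $W_t$ works for all $f$. Symmetry of $\mathcal F_t$ gives the absolute value. □

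Next we bound the bias and second moment of the statistics in (2).

**Lemma 2.** *Under $\pi_\theta$, the statistics $\widehat J_\theta$ and $\widehat G_\theta$ have bias $\mathcal O(H^2\delta)$ for $J(\theta)$ and $\nabla J(\theta)$. Their second moments are $\mathcal O(H^2\delta^{2-q})$ and $\mathcal O(H^4\delta^{-m-q})$, respectively.*

*Proof.* Conditionally on the noise sequence, the states evolve by the kernels $P(\cdot|s,\mu_\theta(s)+\sigma\xi_t)$, which are $L$-Lipschitz in $\xi_t$. Put $c=\min\{1,L_P/L_r\}$. The kernel that outputs $\pm1$ with mean $c\,r(s,\mu_\theta(s)+\sigma\xi)$ is also $L$-Lipschitz. Thus $c\,\mathbb E[r_t|\xi_0,\dots,\xi_t]\in\mathcal F_{t+1}$.

By Lemma 1, each term of $\widehat J_\theta$ has bias $\mathcal O(\delta)$ for the corresponding discounted reward of $\mu_\theta$. Its $L^2$ norm is $\mathcal O(\delta^{1-q/2})$. The omitted rewards sum to at most $\gamma^H/(1-\gamma)=\mathcal O(\delta)$. This proves the claims for $\widehat J_\theta$.

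For a Lipschitz function $F$ and $\zeta\sim\mathcal N(0,I_m)$, Gaussian integration by parts gives
$$\mathbb E[\chi(\xi)F(\xi)]=\frac{\mathbb E[\zeta F(\delta\zeta)]}{\sigma\delta}=\frac{\mathbb E\nabla F(\delta\zeta)}\sigma.\tag{3}$$
Also $\mathbb E\chi=0$, and direct integration gives $\mathbb E\|\chi\|^2=\mathcal O(\delta^{-m-2})$.

Fix a unit vector $u$. For $i\le t$, define a function of $t$ noise variables by
$$f_{i,t}=\mathbb E\big[u^T\nabla_\theta\mu_\theta(s_i)\chi(\xi_i)\,r_t\ \big|\ (\xi_j)_{j\le t,\,j\ne i}\big].$$
We claim that $f_{i,t}/C\in\mathcal F_t$ for $t\ge1$, with $C$ independent of $i,t,\delta$.

If $i<t$, integrating out $\xi_i$ replaces step $i$ by the signed kernel
$$u^T\nabla_\theta\mu_\theta(s)\,\mathbb E\big[\chi(\xi)P(\cdot|s,\mu_\theta(s)+\sigma\xi)\big].$$
Subtracting the value of $P$ at $\xi=0$ and using the first equality in (3) bounds its norm by $mL_\mu L_P$. By its Jordan decomposition, a signed kernel of norm at most one can be implemented by a Markov kernel that records a multiplier in $\{-1,0,1\}$. The multiplier is carried in the state and applied to the final output. This kernel does not depend on the remaining noise. It can therefore be composed with the preceding kernel, or with the initial law, without increasing the Lipschitz constant. The reward step is handled as above.

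If $i=t$, integrating out $\xi_t$ leaves a function of $s_t$ bounded by $mL_\mu L_r$. This proves the claim. For $t=0$, the function is constant and $W_0=1$ is exact.

Lemma 1 and the bound $\sum_{t\ge H}(t+1)\gamma^t=\mathcal O(H\delta)$ now give
$$\mathbb E[u^T\widehat G_\theta]=\sum_{0\le i\le t<\infty}\gamma^tf_{i,t}(0)+\mathcal O(H^2\delta).$$
Summing first over $t$ and applying (3), the series equals
$$\int u^T\nabla_\theta\mu_\theta(s)\,\mathbb E\nabla_aQ^\theta(s,\mu_\theta(s)+\sigma\delta\zeta)\,\nu_\theta(ds).$$
By Assumption 3 and Proposition 1, this is $u^T\nabla J(\theta)+\mathcal O(\delta)$.

Finally, $\chi(\xi_i)$ is independent of the weight that multiplies it. Each term of $\widehat G_\theta$ therefore has $L^2$ norm $\mathcal O(\delta^{-(m+2)/2}\delta^{1-q/2})$, and there are at most $H^2$ terms. □

The last lemma shares trajectories among nearby parameters.

**Lemma 3.** *There is a constant $C$ such that the following holds with $\eta=CH^2\delta$. Let $\mathcal U$ be as in Algorithm 1. With probability at least $1-\delta^2$, one can estimate $J$ throughout $\mathcal U$ to accuracy $\eta$ from $\widetilde{\mathcal O}(\delta^{-q})$ length-$H$ trajectories of $\pi_\theta$. The same holds for $\nabla J$ with $\widetilde{\mathcal O}(\delta^{-(m+2+q)})$ trajectories.*

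*Proof.* Fix $\theta'\in\mathcal U$. Let $\Lambda$ be the trajectory likelihood ratio of $\pi_{\theta'}$ to $\pi_\theta$, which the learner can compute. Under $\pi_{\theta'}$,
$$\log\Lambda=\sum_{t<H}\left(u_t^T\xi_t+\tfrac12\|u_t\|^2\right),\qquad u_t=\frac{\mu_{\theta'}(s_t)-\mu_\theta(s_t)}\sigma.$$
The vectors $u_t$ are predictable and have norm $\mathcal O(H^{-2})$. The Gaussian martingale tail bound gives $\mathbb P_{\theta'}(\Lambda>e)\le e^{-\Omega(H^3)}$.

Let $X$ be $\widehat J_{\theta'}$ or a coordinate of $\widehat G_{\theta'}$. Under $\pi_\theta$, the statistic $X\Lambda\mathbf 1\{\Lambda\le e\}$ has second moment at most $e\,\mathbb E_{\theta'}X^2$. By Cauchy–Schwarz, its mean differs from $\mathbb E_{\theta'}X$ by at most
$$(\mathbb E_{\theta'}X^2)^{1/2}e^{-\Omega(H^3)}=o(\delta).$$
Take the median of $\mathcal O(\log(1/\delta))$ independent averages, each over $\mathcal O(\delta^{-2})$ times the second-moment bound of Lemma 2 many trajectories. By Chebyshev's inequality and a binomial tail bound, this estimates the mean within $\delta$, with failure probability any prescribed power of $\delta$. A union bound over points and coordinates completes the proof. □

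### A.2 PROOF OF THE UPPER BOUND

Algorithm 1 invokes Lemma 3 at most $\mathcal O(1/\delta)$ times, so all estimates are accurate with probability $1-\mathcal O(\delta)$. On this event, each move increases $J$ by at least $\eta$. Since $0\le J\le1/(1-\gamma)$, the algorithm does not abort.

When the search stops, $J\le J(\theta)+5\eta$ on $\mathcal U$. Since $J$ is Lipschitz, $J\le J(\theta)+C'\eta$ on the whole ball. Some point of the ball therefore has $\|\nabla J\|\le C'\eta H^2$. Otherwise, unit-speed gradient ascent from $\theta$ would gain more than $C'\eta$ within distance $H^{-2}$.

Since $\nabla J$ is Lipschitz, the output has gradient norm at most
$$C'\eta H^2+\mathcal O(\delta)+2\eta=\mathcal O(H^4\delta).$$
Choose $\delta=c\sqrt\epsilon/\log^4(1/\epsilon)$ with $c$ small. The total number of samples is
$$\widetilde{\mathcal O}\big(\delta^{-q-1}+\delta^{-(m+2+q)}\big)=\widetilde{\mathcal O}(\epsilon^{-p}).\qquad\square$$

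### A.3 PROOF OF THE LOWER BOUND

Fix $0<q'<q$. We prove that $N(\epsilon)=\Omega(\epsilon^{-(m+2+q')/2})$. Constants may now also depend on $q'$.

**Step I: Amplifying a near-extremal response.**

By (1), there are $H_0$ and $f\in\mathcal F_{H_0}$ with
$$v:=\gamma^{H_0}f(0)\in(0,1),\qquad\|f\|_2^2<v^{q'}.$$
Convolve each kernel, in its noise argument, with a narrow Gaussian. This preserves the Lipschitz constant and changes $f$ by an arbitrarily small uniform amount. We may therefore also assume that each map $\xi\mapsto\int F\,dK_t(\cdot|x,\xi)$ with $|F|\le1$ has Hessian bounded by a constant $C_0$.

Let $c\in(0,1/2]$ be a small constant, fixed below. Let $k$ be the largest integer for which
$$\Delta:=c\gamma v^k/2\ge2\sqrt\epsilon/c.$$
Then $\Delta=\Theta(\sqrt\epsilon)$, and $k\ge1$ for small $\epsilon$. The product $F=f^{\otimes k}$ is a response of length $T=kH_0$. Its kernels have the same Hessian bound, and
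$$\gamma^TF(0)=v^k,\qquad\|F\|_2^2\le v^{kq'}=\mathcal O(\epsilon^{q'/2}).\tag{4}$$
From now on, $K_t$ and $R$ refer to $F$.

**Step II: Constructing two latent MDPs.**

Fix a smooth function $\psi_0$ on $\mathbb R^m$, supported in the ball of radius $2$ and equal to the first coordinate on the unit ball. Put $A=\sup\|\nabla\psi_0\|\ge1$, $h=\pi A\Delta$ and
$$\psi(a)=\sum_{j\in\mathbb Z}h\,\psi_0\big((a-j\pi e_1)/h\big).$$
The supports are disjoint for small $\epsilon$. Hence $|\psi|=\mathcal O(h)$, $\|\nabla\psi\|\le A$ and $\|\nabla^2\psi\|=\mathcal O(1/h)$.

For $z\in\{-1,1\}$, define an MDP with an initial state $s_\star$, layers $1,\dots,T+1$ and an idle state.

- At $s_\star$ the reward is $c(1+\cos a_1)$. The next state is $(x_0,\varsigma)$, where $x_0$ has the initial law of $F$ and $\varsigma\in\{-1,1\}$ is independent of $x_0$ with mean $zc\psi(a)$.
- In layer $t\le T$ the state is $(x_{t-1},\varsigma)$, and $x_t\sim K_t(\cdot|x_{t-1},a/\sigma)$.
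- The state in layer $T+1$ is a bit $y$ with mean $(1+c\varsigma R(x_T))/2$. The reward there is $y$.
- The process then enters the idle state, which returns to $s_\star$ with probability $1/2$ per step.

All other rewards are zero. The policy has one parameter, with $\mu_\theta(s_\star)=\theta e_1$ and $\mu_\theta=0$ elsewhere.

The sequence of layers does not depend on the actions. The chain regenerates at $s_\star$ and is aperiodic, so it is ergodic. The number $Z=\nu_\theta(\{s_\star\})\ge1$ does not depend on $\theta$ or $z$. It is also the integral in Assumption 1, so that assumption holds. Assumption 2 holds if $cA\le L_P$ and $c\le L_r$, because $L/\sigma=L_P$.

Later cycles contribute only an action-independent term to $Q^\theta$. At $s_\star$, the action-dependent part is $c\cos a_1+zc\Delta\psi(a)$, whose Hessian is $\mathcal O(c)$. In layers $1,\dots,T$ the Hessian is at most $cC_0/\sigma^2$, and elsewhere it vanishes. Assumption 3 therefore holds for a sufficiently small $c$ that does not depend on $\epsilon$.

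By Proposition 1,
$$J'(\theta)=Zc\big(-\sin\theta+z\Delta\,\partial_1\psi(\theta e_1)\big).$$
If $|J'(\theta)|\le\sqrt\epsilon$, then $|\sin\theta-z\Delta\,\partial_1\psi(\theta e_1)|\le\Delta/2$. It follows that $|\sin\theta|\le2A\Delta$, so $\theta$ is within $h$ of $\pi\mathbb Z$. There $\partial_1\psi(\theta e_1)=1$, and hence $z\sin\theta\ge\Delta/2$. Thus
$$|J'(\theta)|^2\le\epsilon\quad\Longrightarrow\quad\operatorname{sign}(\sin\theta)=z.\tag{5}$$

**Step III: Hiding the latent states.**

Embed the state space of each layer as a Borel subset of $\mathbb R/\mathbb Z$, treating unused points as copies of a fixed state. Choose independent uniform keys $U_{t,j}\in\mathbb R/\mathbb Z$ for $1\le t\le T+1$ and $1\le j\le M$. On entering layer $t$ in latent state $x$, draw $j$ uniformly and use the state
$$(t,\ j,\ x+U_{t,j}).$$
For every fixed collection of keys, the latent state is a function of this state. We therefore obtain a fully observed MDP with the same return and regularity constants. Its state space and policy class depend on neither the keys nor $z$.

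Any $n$ samples can be simulated from at most $n$ independently started passes from $s_\star$ to layer $T+1$. For a stationary draw, first choose the layer from its known law, then take the state in that layer from a new pass of $\pi_\theta$. Subsequent transitions can be read from the same pass, because $\theta$ matters only at $s_\star$. A draw from $(1-\gamma)\nu_\theta$ is simulated in the same way from a noiseless pass, with no reward revealed.

With probability at least $1-(T+1)n^2/M$, no pair $(t,j)$ occurs in two passes. Choose $M$ so that this probability is at least $15/16$. On this event, the experiment can be coupled to an ideal one in which every pass uses fresh keys.

In the ideal experiment, the last coordinates of the states are independent uniform variables and carry no information. A noiseless pass then reveals nothing about $z$. A noisy pass reveals at most its first action $a$, the later noise sequence $\xi$, and $y$, where
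$$\mathbb P(y=1\mid a,\xi)=\tfrac12\big(1+zc^2\psi(a)F(\xi)\big).$$

The variables $a\sim\mathcal N(\theta e_1,\sigma^2I_m)$ and $\xi$ are independent. Uniformly in $\theta$, the probability that $a$ lies within $2h$ of $\pi\mathbb Ze_1$ is $\mathcal O(h^m)$. By (4), the Kullback–Leibler divergence between the two signs, for one pass, is at most
$$C\,\mathbb E[\psi(a)^2]\,\|F\|_2^2=\mathcal O\big(h^{m+2}\epsilon^{q'/2}\big)=\mathcal O\big(\epsilon^{(m+2+q')/2}\big).$$

Suppose that $n\le c'\epsilon^{-(m+2+q')/2}$ with $c'$ small. The chain rule and Pinsker's inequality show that an adaptive learner identifies a uniform sign $z$ with probability at most $5/8$ in the ideal experiment. In the actual experiment this probability is at most $11/16$. By (5), for some fixed sign and keys, the learner finds an $\epsilon$-stationary policy with probability less than $3/4$. □

To verify Remark 1, note that $\nabla_\theta\mu_\theta$ vanishes away from $s_\star$, and that every behavior policy gives $s_\star$ the same discounted mass $Z$.

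## B PROOF OF THEOREM 2

### B.1 SUPPORTING LEMMAS

We first bound $q$ from above by a multiscale expansion. Write $\log_+x=\max\{0,\log x\}$.

**Lemma 4.** *Fix $0<\rho_0<1/(m+1)$. There is $C=C(m,\rho_0)$ such that, for all $0<\rho\le\rho_0$,*
$$q\le\max\left\{1+\frac1\rho,\ \frac{m\log_+L}g+\frac{C\min\{1,L\}^{1-\rho}}{\rho g}\right\}.\tag{6}$$

*Proof.* Put $\omega_0=\min\{1,L^{-m}\}$ and $\omega_\ell=2^{-\ell}\omega_0$. Let $B_\ell$ be the centered ball of Gaussian measure $\omega_\ell$, allowing $B_0=\mathbb R^m$. Define
$$w_\ell=\mathbf 1_{B_\ell}/\omega_\ell,\qquad D_0=w_0,\qquad D_\ell=w_\ell-w_{\ell-1}\quad(\ell\ge1).$$
Since $\mathbb E[w_kw_\ell]=1/\omega_{\min\{k,\ell\}}$, the functions $D_\ell$ are orthogonal, and $\mathbb ED_\ell^2\le1/\omega_\ell$.

We have $\mathbb E[w_\ell\|\xi\|]\le C_m\omega_\ell^{1/m}$. For balls of radius at most one, this follows from the lower bound on the Gaussian density. For larger balls, $\omega_\ell$ is bounded below and the expectation is at most $\sqrt m$.

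For $\ell\ge1$ we have $\mathbb ED_\ell=0$, so we may subtract $K_t(\cdot|x,0)$ inside $\mathbb E[D_\ell(\xi)K_t(\cdot|x,\xi)]$. This signed kernel therefore has norm at most $a_\ell$, where
$$a_0=1,\qquad a_\ell=C_m'L\,\omega_\ell^{1/m}\quad(\ell\ge1).$$

Let $f\in\mathcal F_H$. For a multi-index $\boldsymbol\ell=(\ell_1,\dots,\ell_H)$, put
$$c_{\boldsymbol\ell}=\mathbb E\Big[f\prod_tD_{\ell_t}(\xi_t)\Big],\qquad a_{\boldsymbol\ell}=\prod_ta_{\ell_t},\qquad\omega_{\boldsymbol\ell}=\prod_t\omega_{\ell_t}.$$
Composing the signed kernels gives $|c_{\boldsymbol\ell}|\le a_{\boldsymbol\ell}$. Bessel's inequality gives $\sum c_{\boldsymbol\ell}^2\omega_{\boldsymbol\ell}\le\|f\|_2^2$. The sum of $c_{\boldsymbol\ell}$ over $\{0,\dots,n\}^H$ telescopes to the Gaussian average of $f$ on $B_n^H$, which tends to $f(0)$. By Hölder's inequality,
$$|f(0)|\le\sum_{\boldsymbol\ell}\big(c_{\boldsymbol\ell}^2\omega_{\boldsymbol\ell}\big)^{\frac\rho{1+\rho}}\big(a_{\boldsymbol\ell}^{1-\rho}\omega_{\boldsymbol\ell}^{-\rho}\big)^{\frac1{1+\rho}}\le\big(\|f\|_2^{2\rho}\,\Gamma^H\big)^{\frac1{1+\rho}},$$
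where $\Gamma=\sum_{\ell\ge0}a_\ell^{1-\rho}\omega_\ell^{-\rho}$. Thus, if $f(0)\ne0$,
$$\log\frac1{\|f\|_2^2}\le\Big(1+\frac1\rho\Big)\log\frac1{|f(0)|}+\frac H\rho\log\Gamma.$$
The denominator in (1) is $\log(1/|f(0)|)+gH$, so $q\le\max\{1+1/\rho,\ (\log\Gamma)/(\rho g)\}$.

Finally, $(1-\rho)/m-\rho$ is bounded away from zero for $\rho\le\rho_0$. Summing the geometric series gives
$$\Gamma\le\omega_0^{-\rho}\big(1+C\min\{1,L\}^{1-\rho}\big),$$
which proves (6). □

The next three lemmas give lower bounds through explicit responses. We use $\mathbb P(\|\xi\|\le x)\le x^m$, which follows by bounding each coordinate separately.

**Lemma 5.** *For all $L>0$, we have $q\ge g^{-1}\log\big(1/\mathbb P(\|\xi\|\le1/L)\big)$.*

*Proof.* The function $f(\xi)=(1-L\|\xi\|)_+$ is a response, realized by a sign with mean $f(\xi)$. It satisfies $f(0)=1$ and $\|f\|_2^2\le\mathbb P(\|\xi\|\le1/L)$. □

**Lemma 6.** *For all $L>0$ and $\gamma\in(0,1)$, we have $q>m+2$.*

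*Proof.* Put $c=\min\{1,L/2\}$. In each of two steps, draw $u_t$ uniformly from $[0,1]$. If $u_t>\|\xi_t\|$, record $u_t$ with probability $c$. In all other cases, enter an absorbing state with output zero. These kernels are $2c$-Lipschitz. Output one if both numbers are recorded and $u_1u_2\le\tau$, and zero otherwise.

Computing areas gives
$$f(0)\ge c^2\tau\log(1/\tau),\qquad0\le f(\xi_1,\xi_2)\le\tau\log_+\frac\tau{\|\xi_1\|\|\xi_2\|}.$$
Each $-\log\|\xi_t\|$ is stochastically dominated by an exponential variable of rate $m$. Their sum is therefore dominated by a variable with density $m^2xe^{-mx}$. For $\tau\le1/e$, integration gives
$$\|f\|_2^2\le C_m\tau^{m+2}\log(1/\tau).$$
For small $\tau$, this is strictly less than $(\gamma^2f(0))^{m+2}$. □

**Lemma 7.** *Suppose that $L\le1/8$ and $g\le1/2$. There is $\bar u\in[L/4,L/2]$ such that, with $\alpha=g+\bar u$,*
$$q\ge\frac{\log(\alpha/L^2)}{g/\alpha+\log(1+g/\bar u)}.\tag{7}$$

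*Proof.* Let the state be a counter that starts at zero and increases at step $t$ with probability
$$u(\xi_t)=\tfrac L2\min\{\|\xi_t\|,1\}.$$
These kernels are $L$-Lipschitz. The mean $\bar u=\mathbb Eu(\xi)$ lies in $[L/4,L/2]$, and $\operatorname{Var}u(\xi)\le L^2/16$.

Let $b(k)$ be the probability mass function of $\operatorname{Bin}(H,\bar u)$. Put $B=\lceil\alpha H\rceil\le H$ and
$$R(k)=R_0(-1)^k\binom Bk\frac{b(0)}{b(k)},\qquad R_0=\Big(\frac{H\bar u}B\Big)^B.$$
Then $R(k)=0$ for $k>B$, while $|R(k)|\le R_0(B/(H\bar u))^k\le1$ for $k\le B$. The resulting response satisfies $f(0)=R_0$.

The $B$-th finite difference annihilates polynomials of degree less than $B$. Hence $\sum_kb(k)R(k)\Phi(k)=0$ for every such polynomial $\Phi$.

The response is affine in each $u(\xi_t)$, so it has an orthogonal expansion
$$f=\sum_{S\subseteq\{1,\dots,H\}}c_S\prod_{t\in S}\big(u(\xi_t)-\bar u\big).$$
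Each $c_S$ is an expected $|S|$-fold difference of $R$, so $|c_S|\le2^{|S|}$. Moreover, with $X_t$ independent $\operatorname{Bernoulli}(\bar u)$ variables,
$$c_S=\frac{\mathbb E\big[R(\sum_tX_t)\prod_{t\in S}(X_t-\bar u)\big]}{(\bar u(1-\bar u))^{|S|}}.$$
Given $\sum_tX_t=k$, the conditional mean of the product is a polynomial in $k$ of degree at most $|S|$. Thus $c_S=0$ for $|S|<B$.

Using $\binom Hj\le(eH/j)^j$ and $L^2/\alpha\le4L\le1/2$, we obtain
$$\|f\|_2^2\le\sum_{j\ge B}\binom Hj\Big(\frac{L^2}4\Big)^j\le2\Big(\frac{L^2}\alpha\Big)^B.$$
Substitute this bound and $f(0)=R_0$ into (1), and let $H\to\infty$. This gives (7). □

### B.2 PROOF OF THEOREM 2

Lemmas 4 and 6 give $m+2<q<\infty$. From now on $\gamma\ge2/3$, so $g\le1/2$.

**Part (a).** Fix $\rho_0<1/(m+1)$, and let $C$ be the constant in Lemma 4. For small $L/g$, take
$$\rho=\min\left\{\rho_0,\ \frac{\log(g/(CL))}{\log(1/L)}\right\}.$$
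Then $CL^{1-\rho}\le g$, so (6) gives $q\le1+1/\rho$. Letting $L/g\to0$ and then $\rho_0\uparrow1/(m+1)$ proves the upper bound.

In (7), the numerator is at least $\log(g/L)+\log(1/L)$, and the denominator is $\log(g/L)+\mathcal O(1)$. Together with $q>m+2$, this proves the lower bound.

**Part (b).** Put $x=g/L$ and $\rho_0=1/(2m+2)$, and take
$$\rho=\rho_0\frac{\log(2+x)}{\log(3/L)}\le\rho_0.$$
Then $L^{-\rho}\le2+x$, and (6) gives
$$q=\mathcal O\left(\frac{(1+1/x)\log(3/L)}{\log(2+x)}\right)=\mathcal O\left(\frac{\log(2/L)}{\log(1+x)}\right).$$

For $L\le1/8$, the numerator in (7) is at least $\log(1/(4L))$. Since $g/\alpha\le\log(1+g/\bar u)$, the denominator is at most $2\log(1+4x)\le8\log(1+x)$. This gives the matching lower bound. For $1/8\le L\le1$, the claimed order is $1/g$, and Lemma 5 supplies the lower bound.

**Part (c).** Taking $\rho=\rho_0=1/(2m+2)$ in (6) gives $q\le(m\log L+\mathcal O(1))/g$. Lemma 5 gives both $q\ge(m\log L)/g$ and $q=\Omega(1/g)$. These bounds prove both statements. □
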